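# Testable Restrictions on Price Paths in Sequential English Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which price paths can occur in the incomplete model of Kim, Kim, and Pal (2026) when losers, having seen the closing price, do not overestimate the value of waiting. A fixed cohort of unit-demand bidders has arbitrarily dependent private values. All objects are sold, in weakly descending order of quality and with a zero bid increment. If every sale is contested, the model forces the declining price anomaly. Adjust prices for quality, and let $s$ be the number of unsold objects in excess of the number of remaining bidders publicly seen to have bid the current price. We show that $s+1$ times the expected rise from the current to the final price is at most $s$ times the expected fall. Prices are therefore either exactly flat or lower on average in the last sale than in the first. For identical objects, the inequality is the only restriction on the joint distribution of the two prices and $s$. Its constant is then attained under every nondegenerate bounded i.i.d. valuation distribution. The results give a test of the model that needs only prices and qualities.

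## 1 Introduction

When similar objects are auctioned one after another, the sequence of prices is often all that an observer sees. The benchmark equilibrium with independent private values makes this sequence a martingale (Weber, 1983), and affiliation tilts it upward (Milgrom and Weber, 2000). In the data it frequently slopes down (Ashenfelter, 1989). Faced with many competing theories, Kim, Kim, and Pal (2026, hereafter KKP) dispense with equilibrium. Following Haile and Tamer (2003), they assume that nobody overbids and that each loser prefers waiting to buying at the closing price. They take prices as given and bound valuations. We ask the reverse question: which prices can their model produce?

The answer depends on beliefs, which KKP leave unrestricted. If losers may expect to receive the next of several identical objects for free, every bounded price path is possible. We therefore add one assumption: given what she knows when a sale closes, a loser does not overestimate her payoff from waiting. We keep KKP's fixed cohort with unit demand and a weak form of their descending order of quality. Every object is sold, and the bid increment is zero except in Section 3.3.

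We obtain three sets of results. First, each quality-adjusted price is at least the expected average of the later ones. For identical objects, this property characterizes the possible bounded price processes.

Second, and mainly, suppose that sales are *contested*, meaning that some loser values each object at its price or more. Comparing the current quality-adjusted price with the final one, we prove

$$
(s+1)\times\text{expected rise}\ \le\ s\times\text{expected fall},
$$

where $s$ is remaining supply less publicly revealed demand, floored at zero. With one object left and no losing bids displayed, falls must outweigh rises two to one. If the underbidder's bid is displayed, that last price cannot rise at all. No non-constant martingale is possible. For identical objects, every bounded distribution of the two prices and $s$ that satisfies the inequality can occur, and assuming i.i.d. values does not improve the constant.

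Third, we characterize the finitely supported distributions of the entire auction record. The characterization is explicit for two objects of descending quality with undisplayed bids, and it takes the form of a linear program in general. We also bound the misallocation of identical objects by observed price declines.

The paper draws on two literatures. The first derives declining prices in equilibrium, from risk attitudes (McAfee and Vincent, 1993; Mezzetti, 2011) or declining values (Beggs and Graddy, 1997; Kittsteiner, Nikutta, and Winter, 2004). Closest in its primitives is Lebrun (2024), who shows that sequential second-price auctions with risk-neutral bidders and independent values can have equilibria with decreasing expected prices. Under complete information and multi-unit demand, prices weakly decline with two buyers (Gale and Stegeman, 2001; Ahunbay, Lucier, and Vetta, 2020) but need not with three (Narayan, Prebet, and Vetta, 2019). Our model does not nest these. Its conclusion holds for all behavior consistent with our assumptions, for any number of bidders and any private information, and it gives the exact minimum size of the decline relative to price variability. We know of no earlier inequality of this kind.

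The second literature supplies our method. Averaging realized payoff differences to remove expectation errors follows Pakes, Porter, Ho, and Ishii (2015). Treating unknown information through linear constraints follows Bergemann and Morris (2016), as applied to auctions by Syrgkanis, Tamer, and Ziani (2018) and to dynamic choice by de Oliveira and Lamba (2025). The factor $(s+1)/s$ reflects a size bias familiar from auctions with a random number of bidders (McAfee and McMillan, 1987): a participant expects more competition than an outside observer does.

Section 2 sets out the model, and Section 3 derives the restrictions and establishes their sharpness. Section 4 covers testing and welfare, and Section 5 offers closing remarks. Proofs are collected in the appendix.

## 2 The Incomplete Model without Over-Optimism

There are $K\ge2$ objects and $N\ge K+1$ risk-neutral bidders with unit demand. All bidders are present from the start and stay until they win. Bidder $i$ values object $k$ at $\theta_i\phi_k$, where the quality $\phi_k>0$ is known. The private values $\theta_i\ge0$ are bounded and may have any joint distribution. We write $\theta^{j:N}$ for the $j$th highest. Objects are *identical* if $\phi_k\equiv1$.

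In period $k$, object $k$ is sold to bidder $w_k$ at price $P_k\ge0$. Its reduced price is $\eta_k\equiv P_k/\phi_k$. Let $L_k$ be the set of bidders who have not won by the end of period $k$. Bidder $i$'s realized payoff is $U_i=\phi_t(\theta_i-\eta_t)$ if $i=w_t$, and $U_i=0$ if she never wins.

The *public record* $H_k$ lists the winners and prices of periods $1,\dots,k$, together with any displayed bids and who made them. We write $\mathbf E_k\equiv\mathbf E[\,\cdot\mid H_k]$. When sale $k$ closes, bidder $i$'s information $\mathcal G_{i,k}$ contains $\theta_i$, $H_k$, and possibly more. She then anticipates a payoff $W_{i,k}$ from waiting, with $W_{i,K}=0$.

**Assumption 1.** No bid exceeds the bidder's valuation. In particular, $\theta_{w_k}\ge\eta_k$.

**Assumption 2.** If $i\in L_k$, then $\theta_i\phi_k-P_k\le W_{i,k}$.

**Assumption 3.** If $i\in L_k$, then $W_{i,k}\le\mathbf E[U_i\mid\mathcal G_{i,k}]$.

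Assumptions 1 and 2 are KKP's, with a zero increment. Assumption 3 is our addition, and it permits both correct and pessimistic expectations. A joint distribution of values, bids, records, and information is an *admissible structure* if it satisfies all three.

Define a loser's regret from passing up object $k$ as $R_{i,k}\equiv\phi_k(\theta_i-\eta_k)-U_i$. Assumptions 2 and 3 hold for some $W$ exactly when

$$
\mathbf E[R_{i,k}\mid\mathcal G_{i,k}]\le0\quad\text{on }\{i\in L_k\},\qquad\text{for all } i,k. \tag{1}
$$

At $k=K$, this says that every bidder who never wins has $\theta_i\le\eta_K$. Since $U_i\ge0$, we have $R_{i,k}\le0$ whenever $\theta_i\le\eta_k$.

**Condition 1 (Weakly descending quality).** $\phi_1\ge\dots\ge\phi_K$.

**Condition 2 (Contested sales).** In every period $k$, some $i\in L_k$ has $\theta_i\ge\eta_k$.

Condition 2 follows from Assumption 1 whenever the price is set by a rival's bid, as in a clock auction. It can fail when a sale ends on a jump bid.

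**Remark 1.** These assumptions restrict behavior and are not implied by equilibrium. Consider two sealed-bid second-price auctions of identical objects, with three values drawn independently and uniformly from $[0,1]$. The martingale equilibrium has $P_1=\theta^{2:3}/2$. A loser with $P_1<\theta_i<2P_1$ learns from the price that a stronger rival remains and that she will earn nothing, which violates (1). Our model describes open auctions in which such a bidder would bid again. KKP's bounds do not rely on Assumption 3.

## 3 Restrictions on Prices

### 3.1 Bounds on Price Rises

Two identical objects in contested sales show the mechanism. A first-period loser has regret $\min\{\theta_i,P_2\}-P_1$. Add up the regrets of the losers with $\theta_i>P_1$. If the price rises, the second winner and her underbidder each contribute $P_2-P_1$, and any other term is positive. If the price falls, only the second winner can have a value above $P_1$. By (1),

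$$
2\,\mathbf E_1(P_2-P_1)^+\le\mathbf E_1(P_1-P_2)^+. \tag{2}
$$

**Example 1.** Three bidders have independent values, equal to 0 or 1 with equal probability. No losing bid is displayed. If at most one value is high, both prices are zero, and a high bidder, if there is one, wins first. Otherwise a randomly chosen high bidder wins at $P_1=2/5$. Then $P_2=1$ if all three values are high, and $P_2=0$ if not.

After $P_1=2/5$, an outsider gives a rise probability $1/4$. A high loser gives it probability $2/5$, because a rise involves two bidders like her and a fall involves one. She is exactly indifferent about waiting. The expected rise is $3/40$ and the expected fall is $6/40$, so (2) binds.

Now suppose that a first-period loser is publicly seen to bid $P_1$, and leave her out of the sum. If the price falls, she must be the second winner, so nobody left in the sum benefits. If it rises, somebody left in the sum has positive regret. Hence $P_2\le P_1$ almost surely.

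The same accounting applies with $K$ objects.

**Lemma 1 (Aggregate regret).** *Under Assumptions 1–3 and Condition 1, for $k<K$ and any set $J\subseteq L_k$ determined by $H_k$,*

$$
\mathbf E_k\Big[\sum_{t>k}\mathbf 1\{w_t\notin J\}(\eta_t-\eta_k)+\sum_{i\in L_K\setminus J}(\theta_i-\eta_k)^+\Big]\le0. \tag{3}
$$

**Theorem 1 (Prices when jump bids are allowed).**

*(a) Under Assumptions 1–3 and Condition 1, for every $k<K$,*

$$
\eta_k\ \ge\ \frac1{K-k}\sum_{t>k}\mathbf E_k\eta_t\ \ge\ \mathbf E_k\eta_K. \tag{4}
$$

*(b) With identical objects, a bounded distribution of $(P_1,\dots,P_K)$ is generated by an admissible structure if and only if, for every $k<K$,*

$$
P_k\ge\frac1{K-k}\sum_{t>k}\mathbf E[P_t\mid P_1,\dots,P_k].
$$

Prices need not decline at every step. For instance, the deterministic path $(2,3,0)$ is admissible. Martingales also satisfy Theorem 1, but contested sales will exclude the non-constant ones.

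Call $i\in L_k$ *visible* if $H_k$ displays a bid of hers, from some period $r\le k$, of at least $\phi_r\eta_k$. It is then public that $\theta_i\ge\eta_k$. Let $J_k$ be the set of visible bidders, and define *uncommitted supply* as

$$
s_k\equiv(K-k-|J_k|)^+.
$$

**Theorem 2 (Prices in contested sales).** *Fix $k<K$.*

*(a) Under Assumptions 1–3 and Conditions 1–2,*

$$
(s_k+1)\,\mathbf E_k(\eta_K-\eta_k)^+\ \le\ s_k\,\mathbf E_k(\eta_k-\eta_K)^+. \tag{5}
$$

*(b) Let objects be identical. Let $(P,Y,S)$ be bounded, with $P,Y\ge0$ and $S\in\{0,\dots,K-k\}$. Its distribution is that of $(P_k,P_K,s_k)$ in some admissible structure satisfying Condition 2 if and only if*

$$
(S+1)\,\mathbf E[(Y-P)^+\mid P,S]\le S\,\mathbf E[(P-Y)^+\mid P,S].
$$

A fall can benefit at most $s_k$ bidders whose willingness to pay the current price is hidden. A rise requires at least $s_k+1$ of them. Displaying bids lowers $s_k$ and strengthens the restriction. When $s_k=0$, the final reduced price cannot exceed the current one.

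**Corollary 1 (Flat or declining prices).** *Under Assumptions 1–3 and Conditions 1–2, for every $k<K$,*

$$
\mathbf E_k[\eta_k-\eta_K]\ \ge\ \frac{\mathbf E_k|\eta_k-\eta_K|}{2s_k+1}. \tag{6}
$$

*Either $\mathbf E\eta_1>\mathbf E\eta_K$, or $\eta_1=\dots=\eta_K$ almost surely.*

Thus any variation in reduced prices within a series entails a decline on average. The direction comes from the asymmetry of the incomplete model. It forbids losers to wait when buying is better, but it lets winners buy when waiting is better.

### 3.2 Independent Valuations

The converses above choose the joint distribution of values freely, whereas KKP assume i.i.d. values. The next theorem shows that their assumption leaves the constant in (5) unchanged. It also solves the i.i.d. model with two objects and a displayed underbidder. Let $\Gamma(z;a,b)$ denote the regularized incomplete beta function.

**Theorem 3 (Independent valuations).** *Let objects be identical, and consider admissible structures that satisfy Condition 2 and have i.i.d. values.*

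*(a) Fix any nondegenerate bounded valuation distribution $F$, any $k<K$, and any $s\in\{1,\dots,K-k\}$. There is such a structure in which $\Pr(P_K\ne P_k)>0$, $s_k=s$ whenever $P_K\ne P_k$, and (5) holds with equality.*

*(b) Let $K=2$, and suppose a losing bid of $P_1$ is always displayed in period 1. Take a bounded distribution of $(P_1,P_2)$ in which $P_2$ has a continuous distribution function $G$. Define $F$ by $G(x)=\Gamma(F(x);N-2,3)$. The distribution is generated by such a structure if and only if $P_2\le P_1$ almost surely and*

$$
\Pr(P_1>x\mid P_2=y)\le\Big(\frac{1-F(x)}{1-F(y)}\Big)^2\quad\text{for $G$-almost every $y$ and all }x\ge y. \tag{7}
$$

*In that case $F$ is the valuation distribution.*

### 3.3 Robustness of the Restrictions

- **Risk aversion and impatience.** Suppose losers with correct expectations compare buying and waiting using a concave, strictly increasing utility of their net payoff. Jensen's inequality gives (1). So does discounting of future payoffs, because $U_i\ge0$. All the necessary conditions above therefore remain valid.

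- **Entry and repeat purchases.** Lemma 1 requires every later winner to be a current loser. We make no claim when later objects can go to entrants or to previous winners.

- **Bid increments.** A positive increment $\Delta$ adds an explicit error term, given next.

**Proposition 1 (Positive increments).** *Let objects be identical, and impose Assumptions 1–3 with $P_k+\Delta$ in place of $P_k$ in Assumption 2. Put $m=K-k\ge1$ and $c_m=\sum_{r=1}^m1/r$. Then $\mathbf E_kP_K\le P_k+c_m\Delta$. Suppose also that Condition 2 holds, and visibility is defined, with $P_k-\Delta$ in place of $P_k$. Then (5) holds after adding $m(c_m+2)\Delta$ to its right side.*

### 3.4 Sharp Restrictions on the Entire Record

Theorem 2(b) concerns identical objects and one pair of dates. Declining quality creates further restrictions, because a bidder with a high value loses more by settling for the inferior object.

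Let $K=2$ and fix a value of $\eta_1$. Let $\nu$ be the conditional probability mass function of $\eta_2-\eta_1$. Call $a>0$ a *rise* if $\nu(a)>0$, and call $f>0$ a *fall* if $\nu(-f)>0$. A bidder with value $\eta_1+a$ who waits and wins after a fall of $f$ gains

$$
\beta(a,f)\equiv\phi_2f-(\phi_1-\phi_2)a.
$$

**Proposition 2 (Two heterogeneous objects).** *Let $K=2$ and $\phi_1\ge\phi_2$, with no losing bid displayed. A finitely supported distribution of $(\eta_1,\eta_2)$ is generated by an admissible structure satisfying Condition 2 if and only if, for each value of $\eta_1$, there are weights $\gamma(a,f)\ge0$ with*

$$
\sum_a\gamma(a,f)\le\nu(-f)\ \text{ for all } f,\qquad\sum_f\gamma(a,f)\beta(a,f)\ge2\phi_1a\,\nu(a)\ \text{ for all } a. \tag{8}
$$

*If such weights exist, they can be found by serving the rises in decreasing order, each taking just enough mass from the largest falls still unused.*

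Summing (8) over $a$ shows that, in reduced prices, the factor 2 in (2) can be raised to $2\phi_1/\phi_2$. Longer series also create further restrictions.

**Example 2.** Three identical objects sell at prices $(4,5,5)$ with probability $1/5$ and at $(4,6,0)$ otherwise. No losing bid is displayed. Both (4) and (5) hold, yet Condition 2 cannot.

Under Condition 2, on the second path both later winners have values of at least 6 and all non-winners have value 0. On the first path some non-winner has value exactly 5. A first-period loser with value 5 is therefore certain of the first path, where her regret is 1. This violates (1).

For the general case we give a characterization by linear programming duality, in the manner of Syrgkanis, Tamer, and Ziani (2018). Let $\mu$ be a finitely supported distribution of $H_K$. Let $\mathcal X$ consist of zero and all reduced prices and reduced displayed bids in its support. For a record $h$, let $\Theta(h)\subseteq\mathcal X^N$ be the set of value profiles that satisfy Assumption 1 and Condition 2 at $h$. Let $R_{i,k}(x,h)$ be bidder $i$'s regret at $h$ when her value is $x$.

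**Proposition 3 (Entire record).** *Under Condition 1, $\mu$ is generated by an admissible structure satisfying Condition 2 if and only if, for all nonnegative functions $g_{i,k}$,*

$$
\mathbf E_\mu\Big[\min_{x\in\Theta(H_K)}\sum_{k=1}^K\sum_{i\in L_k}g_{i,k}(x_i,H_k)\,R_{i,k}(x_i,H_K)\Big]\le0. \tag{9}
$$

## 4 Testing and Welfare Analysis

With known qualities, (5) is a conditional moment inequality in observables. It can be tested across independent auction series by the methods of Andrews and Shi (2013), or unconditionally by a one-sided test of a mean. The analyst needs neither $N$ nor the distribution of values. Unobserved demand shocks common to a series are allowed, because values may be dependent. If bids are not recorded, $s_k$ can be replaced by $K-k$, which by (4) only weakens the inequality.

Price declines also limit how far the outcome can be from the efficient one. Define the observable quantity

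$$
\Lambda\equiv\sum_{k<K}\mathbf E[s_k(\eta_k-\eta_K)].
$$

**Corollary 2 (Valuations and misallocation).** *Under Assumptions 1–3 and Conditions 1–2, $\theta^{K+1:N}\le\eta_K$ almost surely and $\mathbf E[\eta_K-\theta^{K+1:N}]\le\Lambda$. With identical objects, expected surplus is within $\Lambda$ of the efficient level.*

With two objects and a displayed losing bid of $P_1$, we have $\Lambda=0$ and hence $\eta_2=\theta^{3:N}$. If values are i.i.d. and $N$ is known, their distribution is then point identified for any $\phi_1\ge\phi_2$.

## 5 Conclusion

KKP's model takes no position on price trends until beliefs are restricted. With a fixed cohort, weakly descending quality, and contested sales, ruling out over-optimism makes reduced prices either flat or lower on average at the end. For identical objects, the smallest possible decline is determined by price variability and uncommitted supply.

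Our constructions show what the incomplete model permits, and we do not claim that they are equilibria. We have not taken the test to data. Doing so in markets with entry or repeat purchases, including those KKP study, would require extending the inequality to those settings.

## Appendix A: Technical Proofs

In every construction, a bidder knows only her value and the public record. Undisplayed bids may be set to $\min\{\theta_i\phi_k,P_k\}$, which tells her nothing more.

**Proof of Lemma 1.** The event $\{i\in L_k\setminus J,\ \theta_i>\eta_k\}$ belongs to $\mathcal G_{i,k}$. Multiply (1) by its indicator, apply $\mathbf E_k$, and sum over $i$:

$$
\mathbf E_k\sum_{i\in L_k\setminus J}\mathbf 1\{\theta_i>\eta_k\}R_{i,k}\le0.
$$

A bidder in $L_k$ either never wins or equals $w_t$ for one $t>k$. In the first case her term is $\phi_k(\theta_i-\eta_k)^+$.

In the second case, $\theta_i\ge\eta_t$ and $\phi_t\le\phi_k$ give $U_i\le\phi_k(\theta_i-\eta_t)$, so $R_{i,k}\ge\phi_k(\eta_t-\eta_k)$. This lower bound also holds for her term when the indicator vanishes, since then $\eta_t\le\theta_i\le\eta_k$. Dividing by $\phi_k$ gives (3). ∎

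**Proof of Theorem 1.** (a) Let $m=K-k$ and $\bar\eta_k=m^{-1}\sum_{t>k}\mathbf E_k\eta_t$. Lemma 1 with $J=\emptyset$ gives $\eta_k\ge\bar\eta_k$. For $m\ge2$, the same inequality at $k+1$ gives

$$
m\bar\eta_k=\mathbf E_k[\eta_{k+1}+(m-1)\bar\eta_{k+1}]\ge m\,\mathbf E_k\bar\eta_{k+1}. \tag{10}
$$

Since $\bar\eta_{K-1}=\mathbf E_{K-1}\eta_K$, backward induction yields $\bar\eta_k\ge\mathbf E_k\eta_K$.

(b) Necessity follows from (a) by iterated expectations. For sufficiency, draw the prices from the given distribution. Independently, draw a uniformly random ordered list of $K$ distinct bidders. Give them a common constant value above all possible prices, and give everyone else value zero. Sell to the listed bidders in order, displaying no losing bids.

Bidders with value zero never have positive regret. A listed bidder in $L_k$ is equally likely to hold each later position, independently of prices. Her expected regret is the conditional expected average of the later prices minus $P_k$, which is nonpositive. ∎

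**Proof of Theorem 2(a).** Write $m=K-k$, $s=s_k$, and $D=\eta_K-\eta_k$. Let $J$ consist of the $m-s$ members of $J_k$ with the lowest indices. Put

$$
n=\sum_{t>k}\mathbf 1\{w_t\notin J\},\qquad V=\sum_{i\in L_K\setminus J}(\theta_i-\eta_k)^+.
$$

The event $\{w_t\notin J\}$ is determined by $H_t$, and $\eta_t\ge\mathbf E_t\eta_K$ by (4). Hence

$$
\mathbf E_k[\mathbf 1\{w_t\notin J\}(\eta_t-\eta_k)]\ge\mathbf E_k[\mathbf 1\{w_t\notin J\}D],
$$

and Lemma 1 gives $\mathbf E_k[nD+V]\le0$.

We claim that $nD+V\ge sD+D^+$ almost surely. Unit demand gives $n\ge m-|J|=s$, so there are two cases.

- If $n=s$, every member of $J$ wins. Condition 2 in period $K$ then supplies a bidder in $L_K\setminus J$ with value at least $\eta_K$. Thus $V\ge D^+$.
- If $n\ge s+1$, some $i\in J$ never wins. Then $\eta_k\le\theta_i\le\eta_K$, so $D\ge0$ and $nD\ge sD+D^+$.

Therefore $\mathbf E_k[sD+D^+]\le0$. This is (5), because $sD+D^+=(s+1)D^+-s(-D)^+$. ∎

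The next two converses use a common construction. Let objects be identical, fix $p\ge0$ and $s\in\{0,\dots,m\}$, and put $j=m-s$. A *two-step structure* has $k$ early roles, $j$ visible roles, and $N-k-j\ge s+1$ hidden roles. It specifies random values for the roles and a random price $Y$, subject to the following rules.

- The early roles win periods $1,\dots,k$ at price $p$. Then $m$ of the other roles win the later periods at price $Y$.
- Early and visible roles have values of at least $p$. Later winners have values of at least $\max\{p,Y\}$. The highest value among non-winners equals $Y$.
- In periods $1,\dots,k$, the visible roles make displayed bids of $p$. No other losing bid is displayed.
- Roles are assigned to bidders by an independent uniform permutation.

For Borel sets $B\subseteq(p,\infty)$, define the signed measure

$$
M_{\rm hid}(B)=\mathbf E\sum_{\text{hidden roles}}\mathbf 1\{\theta\in B\}\big(\min\{\theta,Y\}-p\big),
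$$

and define $M_{\rm vis}$ in the same way for the visible roles. The *group* consists of the $j$ visible roles followed by the first $s+1$ hidden roles. It has $m+1$ members.

**Lemma 2 (Two-step structures).** *If $M_{\rm hid}\le0$ and $M_{\rm vis}\le0$, a two-step structure is admissible, satisfies Condition 2, and has $s_k=s$.*

*Proof.* Assumption 1, Condition 2, and $s_k=s$ hold by construction. In periods after $k$, a future winner has zero regret and a non-winner has regret $\theta-Y\le0$.

In a period $r\le k$, an early role still in $L_r$ has zero regret. Every visible or hidden role has regret $\min\{\theta,Y\}-p$. The record reveals only the set of visible bidders and the holders of the first $r$ early roles. By symmetry, for $B\subseteq(p,\infty)$, the expectation $\mathbf E_r[\mathbf 1\{\theta_i\in B\}R_{i,r}]$ equals $M_{\rm vis}(B)/j$ for a visible bidder. It equals $M_{\rm hid}(B)/(N-r-j)$ for any other bidder in $L_r$. Both are nonpositive. Bidders with $\theta_i\le p$ never have positive regret, so (1) holds. ∎

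**Proof of Theorem 2(b).** Necessity follows from (a) by iterated expectations. For sufficiency, first draw $(P,S)=(p,s)$, which the first-period record will reveal, and work conditionally on it.

Let $\lambda$ be the conditional distribution of $Y$, and put $u=\mathbf E(Y-p)^+$ and $d=\mathbf E(p-Y)^+$. By hypothesis $(s+1)u\le sd$, and hence $u\le d$. If $u>0$, draw $X$ independently of $Y$ from

$$
\tilde\lambda(dx)=(x-p)^+\lambda(dx)/u.
$$

If $u=0$, put $X=p$.

Give the early roles value $p$, and give the hidden roles outside the group value zero. The last member of the group has value $Y$ and never wins. The other $m$ members win. They all have value $Y$ if $Y\ge p$, and they all have value $X$ if $Y<p$. This is a two-step structure.

If $u=0$, no value exceeds $p$ and both measures vanish. Otherwise,

$$
M_{\rm hid}=\{(s+1)u-sd\}\tilde\lambda\le0,\qquad M_{\rm vis}=j(u-d)\tilde\lambda\le0.
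$$

Lemma 2 applies. ∎

**Proof of Corollary 1.** Let $u$ and $d$ be the conditional expected rise and fall in (5). The inequality $(s_k+1)u\le s_kd$ is equivalent to $(2s_k+1)(d-u)\ge d+u$, which is (6).

By (4), $\mathbf E\eta_t\ge\mathbf E\eta_K$ for every $t$, and the average of $\mathbf E\eta_2,\dots,\mathbf E\eta_K$ is at most $\mathbf E\eta_1$. If $\mathbf E\eta_1=\mathbf E\eta_K$, all these means are therefore equal. Then (6) forces $\eta_t=\eta_K$ almost surely for every $t$. ∎

**Proof of Theorem 3.** (a) Choose $p$ so that $F$ has positive mass both strictly below and strictly above $p$. Let $F_-$ and $F_+$ be the two conditional distributions. We build a two-step structure with two states. Within each state all values are independent, and the early roles draw from $F_+$.

In the *rise state*, the group draws from $F_+$ and the remaining hidden roles draw from $F_-$. The price $Y$ is the lowest value in the group. One member with that value loses, and the other $m$ win. Let $\psi(x)$ be the expectation of $Y-p$ given that a specified member has value $x$. This function is positive and bounded on the relevant range. Put

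$$
u=\int\psi\,dF_+,\qquad\tilde F(dx)=\psi(x)F_+(dx)/u.
$$

In the *fall state*, the first $m$ members of the group draw from $\tilde F$ and win. The $N-K$ non-winners draw from $F_-$, and $Y$ is their maximum. Let $d>0$ be the mean of $p-Y$ in this state.

Give the rise state the probability $\alpha\in(0,1)$ that solves $\alpha(s+1)u=(1-\alpha)sd$. Then

$$
M_{\rm hid}=\{\alpha(s+1)u-(1-\alpha)sd\}\tilde F=0,\qquad M_{\rm vis}=j\{\alpha u-(1-\alpha)d\}\tilde F\le0.
$$

Lemma 2 applies. Since $H_k$ is independent of $Y$, (5) holds with equality.

It remains to make the values i.i.d. The distributions $F_-$, $F_+$, and $\tilde F$ have bounded densities with respect to $F$. The joint distribution $Q$ of values in our structure therefore satisfies $\varepsilon Q\le F^{\otimes N}$ for some $\varepsilon\in(0,1)$. With probability $\varepsilon$, run the two-step structure. Otherwise draw values from $(F^{\otimes N}-\varepsilon Q)/(1-\varepsilon)$ and sell to the $K$ highest bidders at the constant price $\theta^{K+1:N}$.

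The second component satisfies Assumption 1 and Condition 2, and no regret in it is positive. With information $(\theta_i,H_k)$, condition (1) is a family of inequalities linear in the joint distribution, so the mixture is admissible. Its values have distribution $F^{\otimes N}$. The second component contributes zero to both sides of (5), so equality is preserved.

(b) For necessity, $s_1=0$, so (5) gives $P_2\le P_1$. Both winners therefore have values of at least $P_2$. The highest value among non-winners equals $P_2$, by (1) and Condition 2. Thus $P_2=\theta^{3:N}$. The valuation distribution must then be $F$, which is continuous.

Condition 2 in period 1 gives $P_1\le\theta^{2:N}$. Given $\theta^{3:N}=y$, the two highest values are distributed as ordered independent draws from $F$ conditioned to exceed $y$. The right side of (7) is therefore $\Pr(\theta^{2:N}>x\mid\theta^{3:N}=y)$, and (7) follows.

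For sufficiency, draw values i.i.d. from $F$ and set $P_2=\theta^{3:N}$. By (7), coupling conditional quantiles gives a variable $P_1$ with the required conditional distribution and with $P_2\le P_1\le\theta^{2:N}$. Let the highest bidder win first. Let the second-highest make a displayed bid of $P_1$ and then win the second object. No regret is positive, and both sales are contested. ∎

**Proof of Proposition 1.** The proof of Lemma 1 applies with $P_k+\Delta$ in place of $\eta_k$, so $P_k+\Delta\ge\bar\eta_k$. The step in (10) becomes $\bar\eta_k\ge\mathbf E_k\bar\eta_{k+1}-\Delta/m$. Induction gives $P_k\ge\mathbf E_kP_K-c_m\Delta$.

Now repeat the proof of Theorem 2(a) with $V=\sum_{i\in L_K\setminus J}(\theta_i-P_k-\Delta)^+$. With $c_0=0$, we obtain

$$
\mathbf E_k[nD+V]\le\Delta\sum_{r=0}^{m-1}(1+c_r)=mc_m\Delta.
$$

If $n=s$, then $V\ge(D-2\Delta)^+$. If $n>s$, some $i\in J$ has $P_k-\Delta\le\theta_i\le P_K+\Delta$, so $D\ge-2\Delta$. In both cases $nD+V\ge sD+D^+-2m\Delta$, and the claim follows. ∎

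**Proof of Proposition 2.** Condition on $\eta_1$, and put $D=\eta_2-\eta_1$.

*Sufficiency.* Give the first winner value $\eta_1$ and one non-winner value $\eta_2$. Give all other non-winners value zero. If $D\ge0$, the second winner has value $\eta_2$. If $D=-f$, she has value $\eta_1+a$ with probability $\gamma(a,f)/\nu(-f)$ for each rise $a$, and value $\eta_1$ otherwise. Assign roles by a uniform permutation.

Assumption 1, Condition 2, and (1) in period 2 hold by construction. In period 1, losers with value $\eta_1+a$ have total expected regret

$$
2\phi_1a\,\nu(a)-\sum_f\gamma(a,f)\beta(a,f)\le0.
$$

Symmetry gives (1).

*Necessity.* Define a bidder's *class* as the largest rise not exceeding $\theta_i-\eta_1$, if there is one. Let $A$ be the class of the second winner. Sum (1) over the first-period losers of class $a$.

A non-winner of this class has regret at least $\phi_1a$, and by Condition 2 there is one whenever $D=a$. A second winner of this class has regret at least $(\phi_1-\phi_2)a+\phi_2D$. This bound equals $-\beta(a,f)$ when $D=-f$. When $D\ge0$, we have $D\le a$, so the bound is at least $\phi_1D$. With $\gamma_0(a,f)=\Pr(A=a,D=-f)$, we obtain

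$$
\sum_f\gamma_0(a,f)\beta(a,f)\ge\phi_1a\,\nu(a)+\sum_{0<a'\le a}\phi_1a'\Pr(A=a,D=a').
$$

Split the vector $\gamma_0(a,\cdot)$ in proportion to the terms on the right. Assign the first share to rise $a$, and assign the share for each $a'$ to rise $a'$. No share loses value, because $\beta(a',f)\ge\beta(a,f)$. Whenever $D=a'$, the class $A$ exists and is at least $a'$. Each rise $a'$ therefore receives total value at least $2\phi_1a'\nu(a')$. The total mass taken from each fall is unchanged, so (8) holds.

*Sorting.* Let $a$ be the largest rise. Weights with $\beta\le0$ may be set to zero. Among feasible weights of this form, maximize $\gamma(a,\cdot)$ lexicographically, listing falls in decreasing order.

Suppose that $\gamma(a,f')>0$ and $\gamma(a,f)<\nu(-f)$ for some $f>f'$. By maximality no mass at $f$ is unused, so $\gamma(a',f)>0$ for some $a'<a$. Move a small mass $\epsilon$ of fall $f$ from $a'$ to $a$. Move mass $\epsilon\beta(a',f)/\beta(a',f')$ of fall $f'$ from $a$ to $a'$. The sum for $a'$ in (8) is unchanged. The sum for $a$ does not decrease, because

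$$
\beta(a,f)\beta(a',f')-\beta(a,f')\beta(a',f)=\phi_2(\phi_1-\phi_2)(a-a')(f-f')\ge0.
$$

This contradicts maximality, so $a$ uses the largest falls first. Remove its mass from the smallest falls until its constraint binds. Then repeat with the remaining rises and the remaining mass. ∎

**Proof of Proposition 3.** For necessity, round each $\theta_i$ down to the nearest point $x_i$ of $\mathcal X$. Then $x\in\Theta(H_K)$, because all the relevant lower bounds lie in $\mathcal X$. Under Condition 1, $R_{i,k}(\cdot,h)$ is nondecreasing for $i\in L_k$, so rounding does not raise regret. The weight $g_{i,k}(x_i,H_k)$ is nonnegative and $\mathcal G_{i,k}$-measurable. By (1), the sum in (9), evaluated at $x$, has nonpositive expectation. So does its minimum.

For sufficiency, consider the kernels that assign to each record $h$ a distribution on $\Theta(h)$. They form a compact convex set. It is nonempty because $\Theta(h)$ contains the profile with every value equal to $\max\mathcal X$. A kernel defines an admissible structure if the finitely many linear quantities

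$$
\mathbf E\big[\mathbf 1\{i\in L_k,\ x_i=\xi,\ H_k=h_k\}\,R_{i,k}(x_i,H_K)\big],
$$

indexed by $(i,k,\xi,h_k)$, are all nonpositive. Inequality (9) says that every convex combination of them is nonpositive at some kernel. By the minimax theorem, a single kernel makes all of them nonpositive. ∎
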